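\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\V}{\mathcal V}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}{\operatorname{av}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\begin{document}
\title[The cost of distributed controls]{Sharp rates and a first-order expansion for the cost of distributed controls in convex stochastic systems with interaction through controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $N$ heterogeneous agents who minimize a common convex cost coupling their controls and their terminal states. We study the loss incurred when each agent observes only itself. In the mean field scaling, Devey bounded this loss by $O(N^{-1/2})$. We show that the optimal rate under the same hypotheses is $N^{-1}$. This rate persists for convex pairwise interactions that are merely Lipschitz, and for independent initial states with bounded variances. When the costs have four derivatives in the mean field scaling and the initial states have bounded centered fourth moments, we compute the loss up to an error $O(N^{-2})$, whose order is optimal. The loss is then the sum, over the agents, of the gains obtained by making a single agent visible to all, and each gain is given by a linear-quadratic problem. The expansion extends to every observation graph.
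\end{abstract}

\maketitle

\section{Introduction}
In a large cooperative system, such as a fleet of flexible devices on a power network, a centralized strategy requires every agent to monitor all the others. One would like to know how much is lost by giving up this communication, and how much each communication link is worth.

We study these questions in the model of \cite{Dev25}. Agent $i\in[N]:=\{1,\dots,N\}$ has a state in $\R^d$ with dynamics
\begin{equation}\label{eq:state}
dX^i_t=\alpha^i_t\,dt+dW^i_t,\qquad X^i_0=\xi^i,
\end{equation}
where the initial states and the Brownian motions are all independent. The common cost is
\[
J_0(\alpha)=\E\Big[\int_0^T\Big(\frac1{2N}\sum_i|\alpha^i_t|^2+f^N(\alpha_t)\Big)dt+g^N(X_T)\Big],
\]
with $f^N$ and $g^N$ convex. The main example is
\begin{equation}\label{eq:pair}
f^N(a)=f_0\Big(\frac1N\sum_ia^i\Big)+\frac1{N^2}\sum_{i,j}h_{ij}(a^i-a^j).
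\end{equation}
\textbf{Full-information controls} are feedbacks $\alpha^i(t,X_t)$ of the whole state. \textbf{Distributed controls} are feedbacks $\alpha^i(t,X^i_t)$. We denote the corresponding optimal costs by $\V^N$ and $\V^N_\dist$, and we call $\V^N_\dist-\V^N$ the gap.

\medskip
\noindent\textbf{Mean Field Control and the Convergence Problem}\\
For exchangeable agents, good distributed controls can be obtained from the mean field limit. The values converge at rate $N^{-1}$ when the limit value function is smooth \cite{GPW22}. For optimal rates with less regular data, see \cite{DDJ24,Mun26}. In linear-quadratic models, Huang and Yang \cite{HY21} show that the mean field control loses $O(N^{-1})$ per agent. Expansions in powers of $1/N$ are known for uncontrolled exchangeable particle systems \cite{CST22}. Distributed equilibria of games with interaction through controls are studied in \cite{LM26}. In \eqref{eq:pair} the functions $h_{ij}$ are arbitrary, so there need not be any limit problem.

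\medskip
\noindent\textbf{Non-asymptotic Bounds for Distributed Controls}\\
When the agents are coupled only through $f_0$, Seguret et al.\ \cite{SAB23} bound the gap by $O(N^{-1/2})$ for Lipschitz $f_0$, and by $O(N^{-1})$ when $Df_0$ is Lipschitz. For smooth convex interactions through the states, Lacker, Mukherjee and Yeung \cite{LMY22}, and then Jackson and Lacker \cite{JL25}, bound it by a multiple of $N$ times the sum of the squared cross derivatives of the costs. This is $O(N^{-1})$ in the mean field scaling. These two works require the running cost to be separable in the controls.

The closest work is that of Devey \cite[Theorem 2.5]{Dev25}, which treats \eqref{eq:pair}. There $f_0$, $h_{ij}$ and $g^N$ are convex with bounded second derivatives, the $h_{ij}$ are radial, $f_0$ and $g^N$ are Lipschitz, and the initial law satisfies a Poincar\'e inequality. If $\|D_{ij}g^N\|_\infty=O(N^{-2})$, the conclusion is
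\[
0\le \V^N_\dist-\V^N\le M/\sqrt N.
\]

\medskip
\noindent\textbf{Our work and contribution}\\
We improve this theorem in two ways.

First, Theorem \ref{thm:rate} replaces $M/\sqrt N$ by the optimal bound $M/N$, under weaker hypotheses. The convex functions $h_{ij}$ need not be radial or differentiable, so that penalties such as $|a^i-a^j|$ or $(|a^i-a^j|-c_{ij})_+$ are allowed. A variance bound replaces the Poincar\'e inequality. The regularity of $f_0$, unlike that of the $h_{ij}$, does affect the rate: a $\gamma$-H\"older gradient gives the optimal rate $N^{-(1+\gamma)/2}$.

Second, Theorem \ref{thm:main} computes the gap. Suppose that the costs are convex with four derivatives in the mean field scaling, and that the initial states have bounded centered fourth moments. Let $\V^N_{[k]}$ be the optimal cost when every agent observes itself and agent $k$. Then
\[
\V^N_\dist-\V^N=\frac{\Lambda_N}{N}+O(N^{-2})=\sum_{k=1}^N\big(\V^N_\dist-\V^N_{[k]}\big)+O(N^{-2}).
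\]
Here $\Lambda_N=O(1)$ is a sum of $N$ linear-quadratic values, whose coefficients are one-agent and two-agent conditional expectations along the distributed optimum. Thus the value of information is additive over the observed agents. The theorem covers any directed observation graph, where observing an agent means observing its initial state and its noise. It shows that a graph with $o(N^2)$ links gains only $o(1/N)$ over distributed controls.

The non-asymptotic results quoted above are upper bounds. To our knowledge, the leading term of the gap had not been identified for nonlinear heterogeneous costs, even when $f^N=0$. We keep convexity throughout, and we do not treat the state-dependent running costs allowed in \cite{JL25}.

Our proofs compare first-order optimality conditions rather than Hamilton--Jacobi equations. A comparison of this kind is used in \cite[Theorem 4.9]{JL25}, and conditional variances of gradients are central in \cite{LMY22,JL25}. We take from \cite{SAB23} the idea of moving the expectation inside $f_0$. The new steps are the construction of one corrector for each observed agent, an $L^4$ bound of order $1/N$ on each of its components, and the proof that different correctors hardly interact.

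\medskip
\noindent\textbf{Outline of the paper.} Section 2 contains the hypotheses and the statements. Section 3 collects four lemmas. Section 4 proves the two theorems and the optimality of their rates.

\section{Hypotheses and Main Theorems}
Let $N\ge2$. We work on the canonical product space of the independent variables $\omega_i=(\xi^i,W^i)$, where $\xi^i\sim\mu^i\in\mathcal P_2(\R^d)$ is independent of $W^i$. The initial time is $0$; an initial time $t$ amounts to the horizon $T-t$.

For $I\subset[N]$, let $(\F^I_t)$ be the augmented filtration generated by $(\xi^i,W^i)_{i\in I}$, and let $\F_t=\F_t^{[N]}$. Let $\E_I$ be the conditional expectation given $(\omega_i)_{i\in I}$. We abbreviate $\E_{\{i,k\}}$ to $\E_{ik}$, and similarly for filtrations. By independence, the operators $\E_I$ and $\E[\,\cdot\,|\F_t]$ commute, and their product is $\E[\,\cdot\,|\F^I_t]$.

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|_p$ for the norm of $L^p(\mathbb P)$, and $\av(a)=\frac1N\sum_ia^i$.

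As in \cite{Dev25}, a feedback is admissible if \eqref{eq:state} has a unique strong solution and the resulting control is square integrable. Let $V^N(x)$ be the infimum of $J_0$ over admissible feedbacks when $X_0=x$, and set
\[
\V^N=\int V^N\,d(\mu^1\otimes\dots\otimes\mu^N).
\]
Let $\V^N_\dist$ be the infimum of $J_0$ over admissible distributed feedbacks when $X_0=\xi$.

To measure interactions without derivatives, we set, for $\Phi:(\R^d)^N\to\R$,
\[
[\Phi]_{ij}=\sup_{x,\ u\ne0,\ v}\frac{|\Phi(x+e_iu+e_jv)-\Phi(x+e_iu)-\Phi(x+e_jv)+\Phi(x)|}{|u|\,(1+|v|)}.
\]
Here $e_iu$ has the entry $u\in\R^d$ in position $i$ and zeros elsewhere. If $\Phi$ is $C^2$, then $[\Phi]_{ij}\le\|D_{ij}\Phi\|_\infty$.

\begin{assumption}\label{ass:rough}
There are $K,K_0\ge0$ and $\gamma\in[0,1]$ such that:
\begin{enumerate}
\item $f^N(a)=f_0(\av(a))+f_1^N(a)$, and the functions $f_0$, $f_1^N$, $g^N$ are real-valued and convex, with at most quadratic growth;
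\item $f_0(a+u)+f_0(a-u)-2f_0(a)\le K_0|u|^{1+\gamma}$ for all $a,u\in\R^d$;
\item $[g^N]_{ii}\le K/N$ and $\E|\xi^i-\E\xi^i|^2\le K$ for all $i$.
\end{enumerate}
\end{assumption}

Item (2) holds if $Df_0$ is $\gamma$-H\"older. It holds with $\gamma=0$ if $f_0$ is Lipschitz.

\begin{thm}\label{thm:rate}
Under Assumption \ref{ass:rough}, there is $C=C(d,T,K)$ such that
\begin{equation}\label{eq:rate}
0\le\V^N_\dist-\V^N\le CN\sum_{i\ne j}\big([f_1^N]_{ij}^2+[g^N]_{ij}^2\big)+\frac{CK_0}{N^{(1+\gamma)/2}}.
\end{equation}
Suppose moreover that $f^N$ is given by \eqref{eq:pair}, that each $h_{ij}$ is convex and either is $K$-Lipschitz or has a $K$-Lipschitz gradient, and that $[g^N]_{ij}\le K/N^2$ for $i\ne j$. Then
\begin{equation}\label{eq:rate2}
0\le\V^N_\dist-\V^N\le \frac CN+\frac{CK_0}{N^{(1+\gamma)/2}}.
\end{equation}
\end{thm}

\begin{rmk}
A Poincar\'e inequality with constant $c_p$ gives $\E|\xi^i-\E\xi^i|^2\le dc_p$. Hence the hypotheses under which \cite{Dev25} obtains $M/\sqrt N$ imply those of \eqref{eq:rate2} with $\gamma=1$.
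\end{rmk}

The expansion requires more regularity. For a tuple $\mathbf i=(i_1,\dots,i_m)$ of agents, set
\[
w(\mathbf i)=N^{1-\#\{i_1,\dots,i_m\}}.
\]

\begin{assumption}\label{ass:smooth}
The functions $f^N$ and $g^N$ are convex and $C^4$. There is $K\ge0$ such that $\|\xi^i-\E\xi^i\|_4\le K$ for all $i$ and, for every tuple $\mathbf i$ of length $2$, $3$ or $4$,
\[
N\|D_{\mathbf i}f^N\|_\infty\le Kw(\mathbf i),\qquad N\|D_{\mathbf i}g^N\|_\infty\le Kw(\mathbf i).
\]
\end{assumption}

This is what we mean by four derivatives in the mean field scaling. No symmetry or pairwise structure is required. A function of the form \eqref{eq:pair} satisfies these bounds if the derivatives of orders $2$ to $4$ of $f_0$ and the $h_{ij}$ are uniformly bounded.

\begin{defn}[Observation graphs]
Let $H$ be the Hilbert space of $(\F_t)$-progressive controls with $\|\alpha\|_H^2=\E\int_0^T|\alpha_t|^2dt<\infty$. An observation graph is a family $\Gamma=(U_k)_{k\in[N]}$, where $U_k\subset[N]\setminus\{k\}$ is the set of agents who observe $k$. Put $\Gamma_i=\{i\}\cup\{k:i\in U_k\}$ and
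\[
H_\Gamma=\{\alpha\in H:\ \alpha^i\text{ is }(\F^{\Gamma_i}_t)\text{-progressive for all }i\},\qquad \V^N_\Gamma=\inf_{H_\Gamma}J_0.
\]
We write $H_\dist$ for $H_\Gamma$ when all the $U_k$ are empty. We write $\V^N_{[k]}$ for $\V^N_\Gamma$ when $U_k=[N]\setminus\{k\}$ and the other sets are empty.
\end{defn}

By Lemma \ref{lem:open} below, the empty and complete graphs have values $\V^N_\dist$ and $\V^N$. It is convenient to rescale the costs:
\[
J=NJ_0,\qquad L(a)=\tfrac12|a|^2+Nf^N(a),\qquad G=Ng^N.
\]
Let $\bar a$ be the unique minimizer of $J$ on $H_\dist$, and let $\bar X$ be its state process.

\begin{defn}[Correctors]\label{def:corr}
Under Assumption \ref{ass:smooth}, set, for $i\ne k$ and all $j$,
\begin{align*}
\rho^{ik}_t&=(\E_{ik}-\E_i)D_iL(\bar a_t),& A^{ij}_t&=\E_{ij}D_{ij}L(\bar a_t),\\
\sigma^{ik}&=(\E_{ik}-\E_i)D_iG(\bar X_T),& Q^{ij}&=\E_{ij}D_{ij}G(\bar X_T),
\end{align*}
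and $r^{ik}_t=\rho^{ik}_t+\E[\sigma^{ik}|\F_t]$. Let $U\subset[N]\setminus\{k\}$. Consider square integrable processes $b=(b^i)_{i\in U}$ such that $b^i$ is $(\F^{ik}_t)$-progressive, and write $B^i_t=\int_0^tb^i_sds$. Define
\begin{align*}
q_k(b)={}&\sum_{i\in U}\E\Big[\int_0^T\rho^{ik}_t\cdot b^i_t\,dt+\sigma^{ik}\cdot B^i_T\Big]\\
&+\frac12\sum_{i,j\in U}\E\Big[\int_0^Tb^i_t\cdot A^{ij}_tb^j_t\,dt+B^i_T\cdot Q^{ij}B^j_T\Big].
\end{align*}
The corrector associated with $(k,U)$ is the minimizer $(b^{ik})_{i\in U}$ of $q_k$, extended by $b^{ik}=0$ for $i\notin U$. We set
\[
\lambda_k(U)=-\min q_k,\qquad \Lambda_N=\sum_k\lambda_k([N]\setminus\{k\}).
\]
\end{defn}

\begin{thm}\label{thm:main}
Under Assumption \ref{ass:smooth}, the correctors exist and are unique, and there is $C=C(d,T,K)$ with the following properties.
\begin{enumerate}
\item For every observation graph $\Gamma$, with $n=\#\{k:U_k\neq\emptyset\}$,
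\begin{equation}\label{eq:main}
\Big|\V^N_\dist-\V^N_\Gamma-\frac1N\sum_k\lambda_k(U_k)\Big|\le\frac{Cn}{N^3}.
\end{equation}
The control $(\bar a^i+\sum_kb^{ik})_i$, built from the correctors associated with the pairs $(k,U_k)$, belongs to $H_\Gamma$. Its cost $J_0$ is at most $\V^N_\Gamma+Cn/N^3$.
\item In particular,
\[
\Big|\V^N_\dist-\V^N-\frac{\Lambda_N}N\Big|\le\frac C{N^2},\qquad
\Big|\V^N_\dist-\V^N-\sum_k\big(\V^N_\dist-\V^N_{[k]}\big)\Big|\le\frac C{N^2}.
\]
\item For all $k$ and $U\subset[N]\setminus\{k\}$,
\begin{equation}\label{eq:twosided}
\frac1C\sum_{i\in U}\E\int_0^T|r^{ik}_t|^2dt\le\lambda_k(U)\le\frac12\sum_{i\in U}\E\int_0^T|r^{ik}_t|^2dt\le\frac{C\,\#U}{N^2}.
\end{equation}
Consequently, $0\le\V^N_\dist-\V^N_\Gamma\le CN^{-3}\sum_k\#U_k$.
\end{enumerate}
\end{thm}

The rates in \eqref{eq:rate2} and the order of the remainder after $\Lambda_N/N$ cannot be improved.

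\begin{prop}\label{prop:sharp}
Let $d=1$ and $\xi=0$. In each case below there is $c>0$ such that the inequality holds for all large $N$.
\begin{enumerate}
\item If $f^N=0$ and $g^N(x)=\sqrt{1+\av(x)^2}$, then $\V^N_\dist-\V^N\ge c/N$. These data satisfy all the hypotheses of \cite[Theorem 2.5]{Dev25}.
\item If $f^N(a)=|\av(a)|^{1+\gamma}$ with $0\le\gamma<1$, and $g^N(x)=\frac{|x|^2}{2N}$, then $\V^N_\dist-\V^N\ge cN^{-(1+\gamma)/2}$.
\item If $f^N(a)=\frac1{4N^2}\sum_{i,j}|a^i-a^j|^2$ and $g^N(x)=\frac{|x|^2}{2N}$, then $\Lambda_N\ge c$ and $\V^N_\dist-\V^N-\Lambda_N/N\ge c/N^2$.
\end{enumerate}
\end{prop}

\section{Preliminary Results}
From now on, $C$ may change from line to line and depends only on $d,T,K$, unless stated otherwise. Statements about controls at time $t$ hold for almost every $t$.

We first pass from feedbacks to processes.

\begin{lem}\label{lem:open}
If $f^N$ and $g^N$ are convex with at most quadratic growth, then $\V^N=\inf_HJ_0$ and $\V^N_\dist=\inf_{H_\dist}J_0$.
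\end{lem}

\begin{proof}
An admissible feedback defines an element of $H$ with the same cost. If the feedback is distributed, the equations decouple, and by uniqueness this element lies in $H_\dist$.

Conversely, $J_0$ is continuous on $H$, and bounded controls are dense in $H$ and in $H_\dist$. Let $\alpha$ be bounded, with state $X$, and let $\hat\alpha(t,x)$ be a bounded Borel version of $\E[\alpha_t|X_t=x]$. By the mimicking theorem \cite[Corollary 3.7]{BS13}, the equation $d\hat X_t=\hat\alpha(t,\hat X_t)dt+dW_t$ has a weak solution such that $\hat X_t$ and $X_t$ have the same law for each $t$. An equation with bounded Borel drift and additive Brownian noise has a unique strong solution \cite{Ver81}, so $\hat\alpha$ is admissible. By Jensen's inequality, its cost is at most $J_0(\alpha)$. If $\alpha\in H_\dist$, the pairs $(\alpha^i,X^i)$ are independent, so $\hat\alpha$ can be taken distributed. This proves the second identity.

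The same argument with $X_0=x$ shows that $V^N(x)=\inf_aj(x,a)$, where $a$ ranges over the square integrable controls adapted to $W$, and $j(x,a)$ is the cost of $a$ started from $x$. Conditioning on $\xi$ gives $\inf_HJ_0\ge\V^N$. Now take a dense sequence $(a_m)$ of such controls. Choosing the best of $a_1,\dots,a_m$ as a function of $\xi$ gives an element of $H$ with cost $\E\min_{l\le m}j(\xi,a_l)$. This cost decreases to $\V^N$ as $m\to\infty$.
\end{proof}

\begin{lem}\label{lem:convex}
Let $\mathcal J:H\to\R$ be continuous and G\^ateaux differentiable, with $\mathcal J-\frac12\|\cdot\|_H^2$ convex. Let $\Pi$ be the orthogonal projection onto a closed subspace $H'$. Then $\mathcal J$ has a unique minimizer on $H'$, characterized by $\Pi\nabla\mathcal J=0$, and
\[
\mathcal J(\alpha)-\inf_{H'}\mathcal J\le\tfrac12\|\Pi\nabla\mathcal J(\alpha)\|_H^2\qquad\text{for all }\alpha\in H'.
\]
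\end{lem}

\begin{proof}
The functional is coercive, strictly convex and weakly lower semicontinuous, which gives the first claim. For $\beta\in H'$ we have $\mathcal J(\alpha+\beta)\ge\mathcal J(\alpha)+\langle\Pi\nabla\mathcal J(\alpha),\beta\rangle_H+\frac12\|\beta\|_H^2$. Minimize over $\beta$.
\end{proof}

Under Assumption \ref{ass:smooth}, this lemma applies to $J$. If $\Pi_\Gamma$ is the projection onto $H_\Gamma$, then
\begin{equation}\label{eq:grad}
(\Pi_\Gamma\nabla J(\alpha))^i_t=\E\big[D_iL(\alpha_t)+D_iG(X_T)\,\big|\,\F^{\Gamma_i}_t\big].
\end{equation}
In particular,
\begin{equation}\label{eq:foc}
\E\big[D_iL(\bar a_t)+D_iG(\bar X_T)\,\big|\,\F^i_t\big]=0.
\end{equation}

Next we recall two inequalities of Efron--Stein type \cite{Hoe48,ES81}. Let $\Delta_k=\mathrm{Id}-\E_{[N]\setminus\{k\}}$. We say that $Y$ is \emph{centered in $\omega_k$} if $\Delta_kY=Y$. Let $\delta_kY=Y-Y'$, where $Y'$ is obtained from $Y$ by replacing $\omega_k$ with an independent copy $\omega_k'$. For $k\neq l$, Jensen's inequality gives
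\[
\|\Delta_kY\|_p\le\|\delta_kY\|_p,\qquad \|\Delta_k\Delta_lY\|_p\le\|\delta_k\delta_lY\|_p.
\]
We denote by $(\hat\F^k_t)$ the filtration generated by the two copies $\omega_k$ and $\omega_k'$.

\begin{lem}\label{lem:ES}
Let $I,R\subset[N]$ be disjoint, let $p\in\{2,4\}$, and let $Y\in L^p$ take values in a Euclidean space. Then, with a universal constant $C$,
\begin{gather}
\|(\E_{I\cup R}-\E_I)Y\|_p^2\le C\sum_{k\in R}\|\Delta_kY\|_p^2,\label{eq:ES1}\\
\Big\|(\E_{I\cup R}-\E_I)Y-\sum_{k\in R}(\E_{I\cup\{k\}}-\E_I)Y\Big\|_2^2\le\sum_{k,l\in R,\ k<l}\|\Delta_k\Delta_lY\|_2^2.\label{eq:ES2}
\end{gather}
\end{lem}

\begin{proof}
The variable $(\E_{I\cup R}-\E_I)Y$ is the sum over $k\in R$ of the martingale differences $\E_{I\cup\{l\in R:\,l\le k\}}\Delta_kY$. Burkholder's inequality and the triangle inequality in $L^{p/2}$ give \eqref{eq:ES1}.

For $P\subset[N]$, let $Y_P=\prod_{k\in P}\Delta_k\prod_{k\notin P}(\mathrm{Id}-\Delta_k)Y$. These variables are orthogonal and sum to $Y$. The left side of \eqref{eq:ES2} is the sum of $\|Y_P\|_2^2$ over the sets $P\subset I\cup R$ with $\#(P\cap R)\ge2$. Since $\|\Delta_k\Delta_lY\|_2^2=\sum_{P\ni k,l}\|Y_P\|_2^2$, each such set is counted on the right.
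\end{proof}

The last lemma turns convexity into an $L^4$ estimate whose constant does not depend on the number of agents.

\begin{lem}\label{lem:linear}
Let $U$ be a finite set, and let $(\mathcal G_t)$ and $(\mathcal H^i_t)$, $i\in U$, be filtrations with $\mathcal G_t\subset\mathcal H^i_t$. Write $|Y|_t=\E[|Y|^2|\mathcal G_t]^{1/2}$. Let $A_t$ and $Q$ be uniformly bounded random symmetric matrices on $(\R^d)^U$, with $A_t\ge \mathrm{Id}$ and $0\le Q\le\kappa\,\mathrm{Id}$. Let $u$ be a measurable process with $\|u_t\|_4\le\eta$.

Let $b$ be square integrable, with $b^i$ progressive for $(\mathcal H^i_t)$, and with $|b_s|_t=|b_s|_s$ for $s\le t$. Put $B_t=\int_0^tb_sds$, and suppose that
\[
\E\big[(A_tb_t+QB_T+u_t)^i\,\big|\,\mathcal H^i_t\big]=0\qquad\text{for all }i\in U.
\]
Then $\big\||b_t|_t\big\|_4\le C\eta$, where $C$ depends only on $\kappa$ and $T$.
\end{lem}

\begin{proof}
Multiply the $i$-th equation at time $s$ by $b^i_s$ and sum over $i$. For $t\le s$ this gives
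\begin{equation}\label{eq:energy}
\E\big[b_s\cdot(A_sb_s+QB_T+u_s)\,\big|\,\mathcal G_t\big]=0.
\end{equation}
Set $y_t^2=\E[\int_t^T|b_s|^2ds|\mathcal G_t]$ and $z_t^2=\E[\int_t^T|u_s|^2ds|\mathcal G_t]$, so that $|B_T-B_t|_t\le\sqrt T\,y_t$. Integrate \eqref{eq:energy} over $s\in[t,T]$ and use
\[
(B_T-B_t)\cdot QB_T\ge-\kappa|B_T-B_t|\,|B_t|.
\]
We obtain $y_t^2\le\kappa\sqrt T\,y_t|B_t|_t+y_tz_t$, hence $y_t\le\kappa\sqrt T|B_t|_t+z_t$.

By Minkowski's inequality and the hypothesis on $b$, we have $|B_t|_t\le\int_0^t|b_s|_sds$. Therefore \eqref{eq:energy} with $s=t$ yields
\[
|b_t|_t\le\kappa|B_T|_t+|u_t|_t\le C\Big(\int_0^t|b_s|_s\,ds+z_t+|u_t|_t\Big).
\]
Since $\int_0^T|b_s|_sds<\infty$ almost surely, Gronwall's lemma applies pathwise and gives
\[
|b_t|_t\le C(z_t+|u_t|_t)+C\int_0^t(z_s+|u_s|_s)\,ds.
\]
By Jensen's inequality, $\|z_t\|_4\le\sqrt T\eta$ and $\||u_t|_t\|_4\le\eta$. Taking $L^4$ norms completes the proof.
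\end{proof}

\section{Proof of the main Theorems}

\subsection{A first estimate: proof of Theorem \ref{thm:rate}}
The lower bound follows from Lemma \ref{lem:open}. For the upper bound, we may assume that the right side of \eqref{eq:rate} is finite. Put $F=Nf_1^N$.

\emph{Step 1: regularization.} Convolve $f_0$, $F$ and $G$ with smooth probability densities supported in balls of radius $\eta\le1$. This preserves Assumption \ref{ass:rough} and does not increase any $[\,\cdot\,]_{ij}$. The subgradients of a convex function with at most quadratic growth grow at most linearly. Hence $J(\alpha)$ changes by at most $C'\eta(1+\|\alpha\|_H)$, while $J(\alpha)\ge\frac12\|\alpha\|_H^2-C'(1+\|\alpha\|_H)$. Here $C'$ depends on all the data, but not on $\eta$ or $\alpha$. So the infima over $H$ and $H_\dist$ converge as $\eta\to0$.

We may therefore assume that the three functions are $C^1$, with gradients of at most linear growth. For $\Phi\in\{F,G\}$ we then have
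\begin{equation}\label{eq:bracket}
|D_i\Phi(x+e_jv)-D_i\Phi(x)|\le[\Phi]_{ij}(1+|v|).
\end{equation}

\emph{Step 2: an auxiliary problem.} As in \cite{SAB23}, let $\tilde J$ be obtained from $J$ by replacing $f_0(\av(\alpha_t))$ with $f_0(\E\av(\alpha_t))$. Jensen's inequality gives $\tilde J\le J$, and Lemma \ref{lem:convex} applies to $\tilde J$. Let $a$ minimize $\tilde J$ on $H_\dist$, with state $X$. The gradient $p=\nabla\tilde J(a)$ is
\[
p^i_t=a^i_t+Df_0(\E\av(a_t))+D_iF(a_t)+\E[D_iG(X_T)|\F_t],
\]
and it satisfies $\E_ip^i_t=0$. Subtracting the same equation with $\omega_i'$ in place of $\omega_i$, we get
\[
\E\big[\delta_ia^i_t+\delta_iD_iF(a_t)+\delta_iD_iG(X_T)\,\big|\,\hat\F^i_t\big]=0.
\]
Resampling $\omega_i$ changes only the $i$-th components of $a$ and $X$. By convexity, $\delta_ia_t^i\cdot\delta_iD_iF(a_t)\ge0$ and $\delta_iX^i_T\cdot\delta_iD_iG(X_T)\ge0$.

Let $\zeta=\delta_i(\xi^i+W^i_T)$ and $y^2=\E\int_0^T|\delta_ia^i_t|^2dt$. Multiply the last equation by $\delta_ia^i_t$ and integrate. Since $\int_0^T\delta_ia^i_tdt=\delta_iX^i_T-\zeta$, \eqref{eq:bracket} gives
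\[
y^2\le\E[\zeta\cdot\delta_iD_iG(X_T)]\le K\|\zeta\|_2\big(1+\|\zeta\|_2+\sqrt T\,y\big).
\]
As $\|\zeta\|_2^2\le2(K+dT)$, we conclude that
\begin{equation}\label{eq:var}
\E\int_0^T|\delta_ia^i_t|^2dt+\E|\delta_iX^i_T|^2\le C.
\end{equation}

\emph{Step 3: the gap for $\tilde J$.} Since $\E_ip^i_t=0$,
\[
p^i_t=(\mathrm{Id}-\E_i)D_iF(a_t)+\E\big[(\mathrm{Id}-\E_i)D_iG(X_T)\,\big|\,\F_t\big].
\]
Lemma \ref{lem:convex} with $H'=H$, followed by \eqref{eq:ES1}, \eqref{eq:bracket} and \eqref{eq:var}, gives
\[
\tilde J(a)-\inf_H\tilde J\le\tfrac12\|p\|_H^2\le C\sum_{i\ne j}\big([F]_{ij}^2+[G]_{ij}^2\big).
\]

\emph{Step 4: return to $J$.} Write $\av(a_t)=m_t+M_t$ with $m_t=\E\av(a_t)$. By independence and \eqref{eq:var}, $\E\int_0^T|M_t|^2dt\le C/N$. Jensen's inequality gives $\E f_0(m_t-M_t)\ge f_0(m_t)$. Hence item (2) of Assumption \ref{ass:rough} yields
\[
J(a)-\tilde J(a)\le NK_0\,\E\int_0^T|M_t|^{1+\gamma}dt\le CK_0N^{1-(1+\gamma)/2}.
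\]
Finally, $\inf_{H_\dist}J-\inf_HJ\le J(a)-\inf_H\tilde J$. Adding the last two estimates and dividing by $N$ proves \eqref{eq:rate}.

For \eqref{eq:pair} and $i\neq j$, only $h_{ij}$ and $h_{ji}$ contribute to the mixed difference defining $[f_1^N]_{ij}$. The mixed difference of each is at most $2K|u|$ or $K|u||v|$. So $[f^N_1]_{ij}\le4K/N^2$, which gives \eqref{eq:rate2}. \qed

\subsection{Estimates on the correctors}
From here until the end of the proof of Theorem \ref{thm:main}, Assumption \ref{ass:smooth} is in force. The derivatives of orders $2$ to $4$ of $L$ and $G$ are bounded by $Cw(\mathbf i)$. Summing the blocks along a row gives
\[
\mathrm{Id}\le D^2L\le(1+2K)\mathrm{Id},\qquad 0\le D^2G\le2K\,\mathrm{Id}.
\]
For $m\le4$, counting tuples by their number of distinct entries gives
\begin{equation}\label{eq:weights}
\sum_{i_2,\dots,i_m}w(i_1,\dots,i_m)\le C,\qquad\sum_{i_1,\dots,i_m}w(i_1,\dots,i_m)\le CN.
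\end{equation}

\begin{lem}\label{lem:influence}
Let $(\Phi,Y)$ be $(L,\bar a_t)$ or $(G,\bar X_T)$. Let $\mathbf i$ be a tuple of length $m\ge1$, and let $k\ne l$ be agents not occurring in $\mathbf i$. Then
\begin{align}
\|\Delta_kD_{\mathbf i}\Phi(Y)\|_4&\le Cw(\mathbf i)/N&&\text{if }m\le3,\label{eq:inf1}\\
\|\Delta_k\Delta_lD_{\mathbf i}\Phi(Y)\|_4&\le Cw(\mathbf i)/N^2&&\text{if }m\le2.\label{eq:inf2}
\end{align}
If $m\le3$ and $I$ is the set of entries of $\mathbf i$, then
\begin{equation}\label{eq:inf3}
\|(\mathrm{Id}-\E_I)D_{\mathbf i}\Phi(Y)\|_4\le Cw(\mathbf i)/\sqrt N.
\end{equation}
\end{lem}

\begin{proof}
Subtract from \eqref{eq:foc} its version with $\omega_i$ resampled. With $b=\delta_i\bar a^i$, we obtain
\[
\E\big[A_tb_t+QB_T+Q\,\delta_i(\xi^i+W^i_T)\,\big|\,\hat\F^i_t\big]=0,
\]
where $A_t$ and $Q$ are averages of $D_{ii}L$ and $D_{ii}G$ along segments. Apply Lemma \ref{lem:linear} with a single index and both filtrations equal to $(\hat\F^i_t)$. It gives $\|\delta_i\bar a^i_t\|_4\le C$, and hence $\|\delta_i\bar X^i_T\|_4\le C$.

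Adding a new index to a tuple divides its weight by $N$. By the mean value theorem,
\[
|\delta_kD_{\mathbf i}\Phi(Y)|\le\frac{Cw(\mathbf i)}N|\delta_kY^k|,\qquad
|\delta_k\delta_lD_{\mathbf i}\Phi(Y)|\le\frac{Cw(\mathbf i)}{N^2}|\delta_kY^k|\,|\delta_lY^l|.
\]
The last two factors are independent, so \eqref{eq:inf1} and \eqref{eq:inf2} follow. Finally, \eqref{eq:inf3} follows from \eqref{eq:inf1} and \eqref{eq:ES1}.
\end{proof}

\begin{prop}\label{prop:corr}
The corrector associated with $(k,U)$ exists and is unique, and \eqref{eq:twosided} holds. Write $B^{ik}_t=\int_0^tb^{ik}_sds$. For all $i\in U$,
\begin{equation}\label{eq:euler}
\E\Big[\rho^{ik}_t+\sigma^{ik}+\sum_{j\in U}\big(A^{ij}_tb^{jk}_t+Q^{ij}B^{jk}_T\big)\,\Big|\,\F^{ik}_t\Big]=0.
\end{equation}
Moreover, $b^{ik}_t$ is centered in $\omega_k$, and $\|b^{ik}_t\|_4\le C/N$.
\end{prop}

\begin{proof}
\emph{Step 1: coercivity.} Let $\hat A_t$ and $\hat Q$ be the restrictions to the indices in $U$ of
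\[
\E_{[N]\setminus\{k\}}D^2L(\bar a_t)\qquad\text{and}\qquad\E_{[N]\setminus\{k\}}D^2G(\bar X_T).
\]
For $i,j\in U$ we have $\E_{ijk}\hat A^{ij}_t=A^{ij}_t$ and $\E_{ijk}\hat Q^{ij}=Q^{ij}$. Since $b^i$ and $b^j$ depend only on $(\omega_i,\omega_j,\omega_k)$, replacing $(A,Q)$ with $(\hat A,\hat Q)$ changes neither $q_k$ nor \eqref{eq:euler}.

It follows that the quadratic part of $q_k$ lies between $\frac12\|b\|_H^2$ and $C\|b\|_H^2$. Its linear part is $\sum_{i\in U}\E\int_0^Tr^{ik}_t\cdot b^i_tdt$. This gives existence, uniqueness, the Euler equation \eqref{eq:euler}, and the first two inequalities in \eqref{eq:twosided}. Since $\E_{ik}-\E_i=\E_{ik}\Delta_k$, \eqref{eq:inf1} gives
\begin{equation}\label{eq:rho}
\|\rho^{ik}_t\|_4+\|\sigma^{ik}\|_4\le C/N,
\end{equation}
and the third inequality follows.

\emph{Step 2: centering.} The matrices $A^{ij}$ and $Q^{ij}$ with $i,j\in U$ do not depend on $\omega_k$, while $\rho^{ik}$ and $\sigma^{ik}$ are centered in $\omega_k$. Integrating \eqref{eq:euler} over $\omega_k$ shows that $(\E_ib^{ik})_{i\in U}$ solves the Euler equation with zero linear part. By coercivity it vanishes.

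\emph{Step 3: a bound for the whole vector.} Apply Lemma \ref{lem:linear} to $b=(b^{ik})_{i\in U}$, with matrices $\hat A,\hat Q$, with $\mathcal G_t=\F^k_t$ and $\mathcal H^i_t=\F^{ik}_t$, and with $u^i_t=\rho^{ik}_t+\sigma^{ik}$. For $s\le t$ we have $|b_s|_t^2=\E_k|b_s|^2=|b_s|_s^2$. By \eqref{eq:rho}, $\|u_t\|_4^2\le\sum_i\|u^i_t\|_4^2\le C/N$. Hence
\[
\nu_t:=\Big(\sum_{j\in U}\E_k|b^{jk}_t|^2\Big)^{1/2}\qquad\text{satisfies}\qquad\|\nu_t\|_4\le C/\sqrt N.
\]

\emph{Step 4: a bound for each component.} Fix $i\in U$ and let
\[
v_t=\sum_{j\in U\setminus\{i\}}\E_{ik}\big[A^{ij}_tb^{jk}_t+Q^{ij}B^{jk}_T\big].
\]
The off-diagonal blocks are bounded by $K/N$, and $b^{jk}$ does not depend on $\omega_i$. By the Cauchy--Schwarz inequality,
\[
|v_t|\le\frac KN\sum_{j\in U\setminus\{i\}}\E_k\big[|b^{jk}_t|+|B^{jk}_T|\big]\le\frac K{\sqrt N}\Big(\nu_t+\int_0^T\nu_sds\Big).
\]
Thus $\|v_t\|_4\le C/N$. Now apply Lemma \ref{lem:linear} to the single equation \eqref{eq:euler} of index $i$, with matrices $A^{ii},Q^{ii}$, both filtrations equal to $(\F^{ik}_t)$, and $u_t=\rho^{ik}_t+\sigma^{ik}+v_t$. It gives $\|b^{ik}_t\|_4\le C/N$.
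\end{proof}

Fix an observation graph $\Gamma$, and let $S=\{k:U_k\ne\emptyset\}$. We may assume that $n=\#S\ge1$. Set
\[
\eps=\sqrt n/N,\qquad\text{so that}\qquad N^{-1}\le\eps\le N^{-1/2}.
\]
Let $(b^{ik})_i$ be the corrector associated with $(k,U_k)$, and let $\beta^i=\sum_kb^{ik}$. Then $\beta\in H_\Gamma$. We split the error into two terms:
\begin{equation}\label{eq:split}
N(\V^N_\dist-\V^N_\Gamma)-\sum_k\lambda_k(U_k)=E_1^N-E_2^N,
\end{equation}
where
\[
E^N_1=J(\bar a+\beta)-\inf_{H_\Gamma}J,\qquad E^N_2=J(\bar a+\beta)-J(\bar a)+\sum_k\lambda_k(U_k).
\]

The running and terminal costs are treated together. In the next two subsections, $(\Phi,Y,Z^{ik},\rho^{ik},A^{ij})$ stands for either
\[
(L,\bar a_t,b^{ik}_t,\rho^{ik}_t,A^{ij}_t)\qquad\text{or}\qquad(G,\bar X_T,B^{ik}_T,\sigma^{ik},Q^{ij}),
\]
and $Z^i=\sum_kZ^{ik}$. In both cases $Z^{ik}$ is a function of $(\omega_i,\omega_k)$ that is centered in $\omega_k$, and it vanishes unless $k\in S\setminus\{i\}$. Proposition \ref{prop:corr} and \eqref{eq:ES1} give
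\begin{equation}\label{eq:Z}
\|Z^{ik}\|_4\le C/N,\qquad\|Z^i\|_4\le C\eps.
\end{equation}

\subsection{Bound for $E_1^N$}
\begin{prop}\label{prop:E1}
We have $0\le E^N_1\le C\eps^2$.
\end{prop}

\begin{proof}
For $k\in S\setminus\{i\}$, let
\[
\Theta^{ik}=\rho^{ik}+\sum_{j\ne k}\E_{ik}[A^{ij}Z^{jk}].
\]
This is a function of $(\omega_i,\omega_k)$, centered in $\omega_k$. Define $R^i$ by
\begin{equation}\label{eq:R}
\E_{S\cup\{i\}}D_i\Phi(Y+Z)=\E_iD_i\Phi(Y)+\sum_{k\in S\setminus\{i\}}\Theta^{ik}+R^i.
\end{equation}
We claim that
\begin{equation}\label{eq:Rbound}
\sum_i\|R^i\|_2^2\le C\eps^2.
\end{equation}
Since $\E_{ik}[A^{ii}Z^{ik}]=A^{ii}Z^{ik}$, we have $R^i=R_1+\E_{S\cup\{i\}}[R_2+R_3+R_4+R_5]$, where
\begin{align*}
R_1&=(\E_{S\cup\{i\}}-\E_i)D_i\Phi(Y)-\sum_{k\in S\setminus\{i\}}\rho^{ik},\\
R_2&=D_i\Phi(Y+Z)-D_i\Phi(Y)-\sum_jD_{ij}\Phi(Y)Z^j,\\
R_3&=\sum_j\big(D_{ij}\Phi(Y)-A^{ij}\big)Z^j,\qquad R_4=\sum_{j\ne i}A^{ij}Z^{ji},\\
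R_5&=\sum_{k\in S\setminus\{i\}}\ \sum_{j\notin\{i,k\}}\big(A^{ij}Z^{jk}-\E_{ik}[A^{ij}Z^{jk}]\big).
\end{align*}
We bound these terms in turn.
\begin{itemize}
\item By \eqref{eq:ES2} and \eqref{eq:inf2}, $\|R_1\|_2\le Cn/N^2=C\eps^2$.
\item Taylor's formula gives $|R_2|\le C\sum_{j,l}w(i,j,l)|Z^j||Z^l|$. By \eqref{eq:weights} and \eqref{eq:Z}, $\|R_2\|_2\le C\eps^2$.
\item By \eqref{eq:inf3}, \eqref{eq:weights} and \eqref{eq:Z}, $\|R_3\|_2\le C\eps/\sqrt N$.
\item The term $R_4$ vanishes if $i\notin S$. Otherwise $\|R_4\|_2\le C/N$.
\item The summand of index $(j,k)$ in $R_5$ depends only on $(\omega_i,\omega_j,\omega_k)$, and it is centered both in $\omega_j$ and in $\omega_k$. It is therefore orthogonal to every other summand, except possibly the one of index $(k,j)$. There are at most $nN$ summands, each of norm at most $C/N^2$. Hence $\|R_5\|_2^2\le Cn/N^3=C\eps^2/N$.
\end{itemize}
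As $\eps^2\le\eps/\sqrt N$, we obtain $\|R^i\|_2^2\le C\eps^2/N+C\mathbf 1_{i\in S}/N^2$. Summing over $i$ proves \eqref{eq:Rbound}.

Now use \eqref{eq:grad} at $\alpha=\bar a+\beta$. Because $\Gamma_i\subset S\cup\{i\}$, the variable $(\Pi_\Gamma\nabla J(\bar a+\beta))^i_t$ is obtained by adding the running and terminal versions of \eqref{eq:R} and conditioning on $\F^{\Gamma_i}_t$. The two terms $\E_iD_i\Phi(Y)$ together contribute zero, by \eqref{eq:foc}. If $k\notin\Gamma_i$, each $\Theta^{ik}$ contributes zero, since it is centered in $\omega_k$. If $k\in\Gamma_i\setminus\{i\}$, then $i\in U_k$, and the two terms $\Theta^{ik}$ together contribute zero by \eqref{eq:euler}.

Only the remainders are left, so $\|\Pi_\Gamma\nabla J(\bar a+\beta)\|_H^2\le C\eps^2$. Lemma \ref{lem:convex} concludes the proof.
\end{proof}

\subsection{Bound for $E_2^N$}
\begin{prop}\label{prop:E2}
We have $|E^N_2|\le C\eps^2$.
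\end{prop}

\begin{proof}
It suffices to show that
\begin{equation}\label{eq:static}
\Big|\E\Phi(Y+Z)-\E\Phi(Y)-\sum_{k\in S}\E\Big[\sum_{i\ne k}\rho^{ik}\cdot Z^{ik}+\frac12\sum_{i,j\ne k}Z^{ik}\cdot A^{ij}Z^{jk}\Big]\Big|\le C\eps^2.
\end{equation}
Indeed, after we integrate the running version in time and add the terminal version, the term of index $k$ becomes $\min q_k=-\lambda_k(U_k)$.

Expand $\Phi(Y+Z)$ around $Y$ to third order. By \eqref{eq:weights} and \eqref{eq:Z}, the remainder has $L^1$ norm at most $CN\eps^4\le C\eps^2$.

\emph{First order.} Since $Z^{ik}=(\E_{ik}-\E_i)Z^{ik}$, we have exactly $\E[D_i\Phi(Y)\cdot Z^{ik}]=\E[\rho^{ik}\cdot Z^{ik}]$.

\emph{Second order.} We must sum the terms $\E[Z^{ik}\cdot D_{ij}\Phi(Y)Z^{jl}]$ over all $i,j$ and over $k\in S\setminus\{i\}$, $l\in S\setminus\{j\}$. Put $I=\{i,j\}$, and recall that $\sum_{i,j}w(i,j)\le CN$. There are four cases.
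\begin{itemize}
\item \emph{$k=l$.} Then $k\notin I$, and $D_{ij}\Phi(Y)$ may be replaced by
\[
\E_{I\cup\{k\}}D_{ij}\Phi(Y)=A^{ij}+\E_{I\cup\{k\}}\Delta_kD_{ij}\Phi(Y).
\]
The matrix $A^{ij}$ gives the quadratic term in \eqref{eq:static}. By \eqref{eq:inf1}, the other part contributes at most $Cw(i,j)N^{-3}$. The total error is at most $Cn/N^2$.
\item \emph{$k\ne l$, and neither is in $I$.} The product $Z^{ik}\otimes Z^{jl}$ is centered in $\omega_k$ and in $\omega_l$. So $D_{ij}\Phi(Y)$ may be replaced by $\Delta_k\Delta_lD_{ij}\Phi(Y)$. By \eqref{eq:inf2}, the term is bounded by $Cw(i,j)N^{-4}$. The total is at most $Cn^2/N^3$.
\item \emph{Exactly one of $k,l$ is in $I$.} Say $l\notin I$. The product is centered in $\omega_l$, so by \eqref{eq:inf1} the term is bounded by $Cw(i,j)N^{-3}$. For each $(i,j)$, this case contains at most $2n$ pairs $(k,l)$. The total is at most $Cn/N^2$.
\item \emph{Both are in $I$.} Then $k=j$, $l=i$, and $i,j$ are distinct elements of $S$. Each term is bounded by $CN^{-3}$. The total is at most $Cn^2/N^3$.
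\end{itemize}
Since $n\le N$, each of the four errors is at most $C\eps^2$.

\emph{Third order.} Fix a triple $\mathbf i=(i,j,l)$, with set of entries $I$. We estimate $\E\,D_{\mathbf i}\Phi(Y)[Z^i,Z^j,Z^l]$ after two replacements.

First replace $D_{\mathbf i}\Phi(Y)$ by $M=\E_ID_{\mathbf i}\Phi(Y)$. By \eqref{eq:inf3} and H\"older's inequality, the error is at most $Cw(\mathbf i)\eps^3/\sqrt N\le Cw(\mathbf i)\eps^2/N$.

Next replace $Z^i$ by $\sum_{k\in S\setminus I}Z^{ik}$, and do the same for $Z^j$ and $Z^l$. Each variable changes by at most $C/N\le C\eps$ in $L^4$, and $|M|\le Cw(\mathbf i)$. So the error is again at most $Cw(\mathbf i)\eps^2/N$.

Conditionally on the variables indexed by $I$, the vectors $(Z^{ik},Z^{jk},Z^{lk})$, $k\in S\setminus I$, are independent and centered. What remains is therefore
\[
\sum_{k\in S\setminus I}\E\,M[Z^{ik},Z^{jk},Z^{lk}],
\]
whose absolute value is at most $Cw(\mathbf i)n/N^3=Cw(\mathbf i)\eps^2/N$. Summing over $\mathbf i$ with \eqref{eq:weights} bounds the whole third-order term by $C\eps^2$. This proves \eqref{eq:static}.
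\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Proposition \ref{prop:corr} gives the correctors and \eqref{eq:twosided}. Divide \eqref{eq:split} by $N$ and apply Propositions \ref{prop:E1} and \ref{prop:E2}. Since $\eps^2/N=n/N^3$, we obtain \eqref{eq:main}. The bound on the cost of $\bar a+\beta$ is Proposition \ref{prop:E1}.

For the complete graph, \eqref{eq:main} and Lemma \ref{lem:open} give the first estimate of item (2). For the graph in which only $k$ is observed, by all the others, $n=1$ and
\[
\Big|\V^N_\dist-\V^N_{[k]}-\frac1N\lambda_k([N]\setminus\{k\})\Big|\le\frac C{N^3}.
\]
Summing over $k$ gives the second estimate. The last claim of item (3) follows from \eqref{eq:main}, \eqref{eq:twosided} and $n\le\sum_k\#U_k$. \qed

\subsection{Proof of Proposition \ref{prop:sharp}}
In all three examples, $J$ is invariant under $\alpha(W)\mapsto-\alpha(-W)$. By uniqueness, $\E\bar a_t=0$.

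We also use the scalar problem with cost $\E[\int_0^T\frac m2a_t^2dt+\frac12X_T^2]$, where $m>0$ and $X_0=0$. Its optimality condition is $ma_t+\E[X_T|\F_t]=0$. Its solution and its value are
\begin{equation}\label{eq:LQ}
a_t=-\int_0^t\frac{dW_s}{m+T-s},\qquad u(m)=\frac12\int_0^T\frac{m}{m+\tau}\,d\tau.
\end{equation}

(1) Let $\psi(x)=\sqrt{1+x^2}$. Then $|\psi'(x)|\le|x|$ and $1+\frac{x^2}2-\frac{x^4}8\le\psi(x)\le1+\frac{x^2}2$. The upper bound on $\psi$, together with \eqref{eq:LQ} for the coordinate $\sqrt N\av(X)$, gives
\[
\V^N\le1+\frac{u(1)}N=1+\frac{\log(1+T)}{2N}.
\]
From $J(\bar a)\le J(0)\le N+T/2$ and $G\ge N$, we get $\|\bar a\|_H^2\le T$. The components of $\bar a$ are independent and centered, so $\|\av(\bar X_T)-\av(W_T)\|_2\le T/N$. By convexity of $\psi$,
\[
\V^N_\dist\ge\E\psi(\av(W_T))-\frac TN\|\av(W_T)\|_2\ge1+\frac T{2N}-CN^{-3/2}.
\]
The claim follows since $T>\log(1+T)$.

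(2) Let $\theta=1+\gamma$. Let $J^\circ$ be the cost $J$ without $f^N$, and let $a^\circ$ be its minimizer on $H$. The components of $a^\circ$ are independent centered Gaussian processes, given by \eqref{eq:LQ} with $m=1$. Since $J^\circ$ is quadratic,
\[
\tfrac12\|\alpha-a^\circ\|_H^2\le J^\circ(\alpha)-J^\circ(a^\circ)\le\tfrac{1+T}2\|\alpha-a^\circ\|_H^2.
\]
Subtracting $\av(a^\circ_t)$ from every component of $a^\circ_t$ makes $f^N$ vanish, and changes the control by at most $C$ in $H$. Hence $\inf_HJ\le J^\circ(a^\circ)+C$.

Now let $\alpha\in H_\dist$, $M_t=\av(\alpha_t)$ and $e^2=\|\alpha-a^\circ\|_H^2/N$. By independence, $M-\E M-\av(a^\circ)$ has norm at most $e/\sqrt N$ in $L^2(dt\otimes\mathbb P)$. By Gaussian scaling, $\av(a^\circ)$ has norm $c_0/\sqrt N$ in $L^\theta(dt\otimes\mathbb P)$, where $c_0>0$ does not depend on $N$. In the latter space,
\[
2\|M\|\ge\|M-\E M\|\ge(c_0-Ce)/\sqrt N.
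\]
Distinguishing $e\le c_0/(2C)$ from $e>c_0/(2C)$, we find $c_1>0$ such that
\[
J(\alpha)-J^\circ(a^\circ)\ge\frac{Ne^2}2+2^{-\theta}(c_0-Ce)_+^\theta N^{1-\theta/2}\ge c_1N^{1-\theta/2}.
\]
Thus the gap is at least $c_1N^{-\theta/2}-C/N$, and the claim follows since $\theta<2$.

(3) Here $D^2L=2\,\mathrm{Id}-\frac1N\mathbf 1\mathbf 1^\top$ has the eigenvalue $2$ with multiplicity $N-1$, and the simple eigenvalue $1$. An orthogonal change of coordinates gives $N\V^N=(N-1)u(2)+u(1)$.

For centered independent controls, only the diagonal entry $m=2-1/N$ contributes to the running cost. So $N\V^N_\dist=Nu(m)$, and each $\bar a^k$ is given by \eqref{eq:LQ}. Therefore
\[
N(\V^N_\dist-\V^N)=\frac{N-1}{2N}\int_0^T\frac{\tau\,d\tau}{(1+\tau)(2+\tau)(m+\tau)}.
\]
Moreover, $\rho^{ik}_t=-\bar a^k_t/N$ and $\sigma^{ik}=0$. For $i\ne k$ we have $\sum_{j\ne k}A^{ij}_t=1+1/N=:m'$ and $\sum_{j\ne k}Q^{ij}=1$. Hence \eqref{eq:euler} with $U=[N]\setminus\{k\}$ is solved by
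\[
b^{ik}_t=\frac1N\int_0^t\frac{d\bar a^k_s}{m'+T-s}.
\]
At its minimizer, $q_k$ equals half of its linear part. By It\^o's isometry,
\[
\Lambda_N=\frac{N-1}{2N}\int_0^T\frac{\tau\,d\tau}{(m+\tau)^2(m'+\tau)}\ge c.
\]
Finally, $(m+\tau)(m'+\tau)-(1+\tau)(2+\tau)=(N-1)/N^2$, so
\[
N(\V^N_\dist-\V^N)-\Lambda_N=\frac{(N-1)^2}{2N^3}\int_0^T\frac{\tau\,d\tau}{(1+\tau)(2+\tau)(m+\tau)^2(m'+\tau)}\ge\frac cN.
\]
This completes the proof. \qed

\end{document}
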